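# Conic Query Release: Private Linear Queries under $\ell_p$ Error for $1\le p<2$

Claude

*Autonomous unpublished manuscript*

**Keywords:** Differential Privacy, Statistical Queries, Factorization Mechanism, Multi-objective Optimization, Minimax Error

## Abstract

The least error with which a given workload of linear queries can be answered privately has been characterized for $\ell_p$ errors with $p\ge2$. These characterizations leave open the range $1\le p<2$, which includes mean absolute error and total variation distance. We treat this range for every workload and every dataset size. Under concentrated differential privacy, we determine the optimal error up to an absolute constant for large datasets. For smaller datasets, we determine it up to a factor $O(\log^{1/4}N)$, where $N$ is the size of the data universe. Similar bounds hold under approximate differential privacy, and a polynomial-time mechanism attains them. The mechanism regards each query as a task, works with a conic combination of the tasks' squared errors, and chooses the combination coefficients by minimizing an error bound. The lower bound compares an arbitrary private mechanism with a Gaussian one on each query separately.

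## 1 Introduction

Answering linear, or statistical, queries is a basic problem of private learning. It covers mean estimation, the release of marginal tables, and the evaluation of the empirical risks of a class of hypotheses. The worst-case error over workloads is well understood [3]. A finer question is how accurately one *given* workload can be answered.

The standard setting is the following. A dataset is a histogram $x\in\mathbb Z_{\ge0}^N$ with $\|x\|_1\le n$, and two datasets are neighbors if $\|x-x'\|_1\le1$. A workload is a nonzero matrix $W\in\mathbb R^{m\times N}$, whose rows are the queries. The error of a randomized mechanism $\mathcal M$ is

$$\operatorname{err}_p(\mathcal M)\triangleq\max_x\ \mathbb E\|\mathcal M(x)-Wx\|_p .$$

The mechanism is $(\varepsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal M(x)\in A]\le e^\varepsilon\Pr[\mathcal M(x')\in A]+\delta$ for all neighbors and all events $A$. It is $\rho$-zero-concentrated DP (zCDP) if, for all neighbors, the Rényi divergence of each order $\alpha>1$ between the two outputs is at most $\rho\alpha$ [2].

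By a *factorization* we mean an identity $W=LR$ in which every column of $R$ has Euclidean norm at most $1$. The associated factorization mechanism [13] outputs $L(Rx+sg)$, where $g$ is standard Gaussian and $s$ is a noise scale. Let $r(L)$ be the vector of Euclidean norms of the rows of $L$, and define

$$\Gamma_p(W)\triangleq\inf\{\|r(L)\|_p:\ W=LR\text{ is a factorization}\}. \tag{1}$$

Edmonds, Nikolov and Ullman [6] showed that factorization mechanisms are nearly optimal for $p\in\{2,\infty\}$ on sufficiently large datasets. Nikolov and Tang [19] treated all $p\ge2$ for unbiased mechanisms, and Liu, Upadhyay and Zou [14] treated $p\ge2$ without unbiasedness. On small datasets, factorization is no longer optimal. There, Nikolov, Talwar and Zhang [18] and Nikolov [17] approximated the optimal $\ell_2$ error within polylogarithmic factors.

To our knowledge, neither a constant-factor characterization nor a characterization for every $n$ has been given for $p<2$. The closest result is that of Dadush et al. [4], who approximate hereditary discrepancy in any norm by a factorization, within polylogarithmic factors. Discrepancy is closely tied to privacy [16], but that result has no counterpart of the dataset size.

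Three difficulties appear below $p=2$. First, $\Gamma_p$ is not a norm. Second, a small $\ell_p$ error does not bound the variances of the answers, on which the known lower bounds rest. Third, on small datasets, one reweighting of the queries does not reduce the problem to the Euclidean case. Section 4 illustrates the first and the third.

Our starting point is the Conic Multi-Task Learning framework of Li, Georgiopoulos and Anagnostopoulos [10]. It replaces the average of the task objectives by a combination with coefficients $\lambda_i>0$. The coefficients are learned by minimizing a bound in which they are charged through $\sum_i1/\lambda_i$. The same authors relate such combinations to pseudo-norms of the objectives [11]. We take the objectives to be the squared errors of the queries. For $1\le p<2$, put

$$q\triangleq\frac p{2-p}\ge1,\qquad B(\lambda)\triangleq\sum_{i=1}^m\lambda_i^{-q},\qquad D_\lambda\triangleq\operatorname{diag}(\lambda)^{1/2}.$$

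Then $\frac1p=\frac12+\frac1{2q}$, and for $p=1$ the budget $B(\lambda)$ is the one in [10]. The relation we need is a classical form of Hölder's inequality, which also underlies Maurey's change of density [15].

**Proposition 1.** *For every $v\in\mathbb R^m$ and every positive $\lambda$, we have $\|v\|_p\le B(\lambda)^{1/(2q)}\|D_\lambda v\|_2$. Moreover, $\|v\|_p=\inf_{B(\lambda)\le1}\|D_\lambda v\|_2$.*

Any choice of $\lambda$ therefore gives an upper bound. Our main contribution is to show that learned coefficients lead to a nearly optimal mechanism. The key step is a stability property: if a new universe element barely raises the minimized bound, then it barely moves the learned coefficients.

Section 2 states the bounds, and Section 3 describes the mechanism. Section 4 gives examples, and Section 5 concludes. All proofs are in the Supplementary Material.

Throughout, $c$ and $C$ denote positive absolute constants, independent of $p$. We write $w_j$ for column $j$ of $W$. For a list $S$ of column indices, possibly with repetitions, $W_S$ is the matrix of those columns, and $S+j$ is the list with $j$ appended. The trace and Frobenius norms are $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order. Running times count real arithmetic operations, with spectral decomposition and convex quadratic programming as standard subroutines.

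## 2 Error Bound

The error is governed by the hardest few columns of the workload. For an integer $k\ge1$, define

$$h_k\triangleq\max_{|S|\le k}\Gamma_p(W_S). \tag{2}$$

Repeating a column does not change $\Gamma_p$, so the maximum may be taken over lists or over sets. Our main result is the following.

**Theorem 1.** *Let $1\le p<2$, $0<\varepsilon\le1$, $0<\delta\le\varepsilon/4$ and $k=\lfloor\varepsilon n\rfloor\ge1$.*

*(a) Every mechanism that is $\frac{\varepsilon^2}2$-zCDP or $(\varepsilon,\delta)$-DP satisfies*

$$\operatorname{err}_p(\mathcal M)\ge c\,\frac{h_k}\varepsilon .$$

*(b) There are an $\frac{\varepsilon^2}2$-zCDP mechanism and an $(\varepsilon,\delta)$-DP mechanism, both running in time polynomial in $m$, $N$ and $n$, whose errors are respectively at most*

$$C\,\frac{h_k}\varepsilon\,(\ln3N)^{1/4}\qquad\text{and}\qquad C\,\frac{h_k}\varepsilon\left[\Big(\ln\frac1\delta\Big)^{1/2}+\Big(\ln\frac1\delta\cdot\ln3N\Big)^{1/4}\right].$$

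*(c) If $\varepsilon n\ge\min\{m,N\}$, then the least error of an $\frac{\varepsilon^2}2$-zCDP mechanism lies between $c\,\Gamma_p(W)/\varepsilon$ and $\Gamma_p(W)/\varepsilon$. Under $(\varepsilon,\delta)$-DP, the same holds with the upper bound multiplied by $C\sqrt{\ln(1/\delta)}$.*

The ratio between the bounds does not depend on the number of queries, the dataset size, or $p$. Since the constants are uniform in $p$, the result extends to $p=2$ by taking $p$ close to $2$.

Part (a) follows from a stronger statement, in which the queries are separate objectives.

**Theorem 2.** *Let $\mathcal M$ be as in Theorem 1(a), and let $S$ be a set of at most $\varepsilon n$ columns. There is a distribution over datasets $x$ with the following property. Whenever positive numbers $\alpha_i$ satisfy $\alpha_i\ge\mathbb E|\mathcal M(x)_i-(Wx)_i|$ for all $i$, there is a factorization $W_S=LR$ with*

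$$r(L)_i\le C\varepsilon\,\alpha_i\qquad\text{for all }i=1,\dots,m .$$

When $\varepsilon n\ge N$, we may take all the columns. Under zCDP, factorization mechanisms then trace the whole Pareto front of the queries' absolute errors, up to a constant. The arguments in [6, 14, 19] control covariance matrices. Theorem 2 needs only first moments, which is what makes it usable for $p<2$.

## 3 A New Mechanism

For large datasets, it suffices to find the factorization in (1). Its objective is not convex in the noise covariance. Learning the conic coefficients jointly with the factorization removes this obstacle.

**Proposition 2.** *We have $\Gamma_p(W)=\inf_{B(\lambda)\le1}\Gamma_2(D_\lambda W)$. In the variables $d_i=\sqrt{\lambda_i}>0$, the number $\Gamma_p(W)^2$ is the value of the convex program*

$$\inf_{X,Y,d}\ \operatorname{tr}X\quad\text{s.t.}\quad\begin{pmatrix}X&\operatorname{diag}(d)W\\W^\top\operatorname{diag}(d)&Y\end{pmatrix}\succeq0,\quad Y_{jj}\le1\ \ \forall j,\quad\sum_id_i^{-2q}\le1 .$$

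### 3.1 Incorporating the Dataset Size

For small datasets, $\Gamma_p(W)$ can be much larger than $h_k$. We therefore learn the coefficients from a short list of columns. Given a guess $H$ for $h_k$, define

$$\Phi_S(\lambda)\triangleq\frac{\|D_\lambda W_S\|_{\rm tr}}{H\sqrt k}+B(\lambda). \tag{3}$$

Let $\lambda^S$ minimize $\Phi_S$ over positive vectors to within $1/k$, and put $\varphi(S)\triangleq\Phi_S(\lambda^S)$. The following procedure starts from $H=\max_j\|w_j\|_p$. It does not look at the data.

1. Set $S$ to the empty list.
2. If $\varphi(S)>3$, double $H$ and return to Step 1.
3. If some column $j$ has $\varphi(S+j)>\varphi(S)+3/k$, append it to $S$ and return to Step 2. Otherwise, stop.

When the procedure stops, the coefficients $\lambda^S$ suit every column, except on a set of queries that depends on the column and uses only $O(1/k)$ of the budget. This gives a decomposition of the workload.

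**Theorem 3.** *For every $W$ and every integer $k\ge1$, one can compute, in time polynomial in $m$, $N$ and $k$, coefficients $\lambda$ with $B(\lambda)\le3$ and a decomposition $W=LR+U+V$ with the following properties. The columns of $R$ have Euclidean norm at most $1$. Moreover, writing $u_j$ and $v_j$ for the columns of $U$ and $V$,*

$$\|r(L)\|_p\le Ch_k,\qquad\max_j\|D_\lambda u_j\|_2\le\frac{Ch_k}{k^{1/2}},\qquad\max_j\|v_j\|_p\le\frac{Ch_k}{k^{1/p}} .$$

Splitting a workload into a part answered with Gaussian noise and a part answered by projection is due to [18]. The third part, $V$, has no Euclidean counterpart. To answer it, we extend the projection mechanism of [18] to $\ell_p$, using Schoenberg's embedding [20].

**Theorem 4.** *Let $1\le p\le2$, and suppose that the columns of $V\in\mathbb R^{m\times N}$ have $\ell_p$ norm at most $b$. One can compute a matrix $F$, with columns of Euclidean norm at most $1$, such that the following holds. For $s>0$, let $\hat x$ minimize $\|Fx+sg-Fx'\|_2$ over real vectors $x'\ge0$ with $\|x'\|_1\le n$. Then*

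$$\mathbb E\|V\hat x-Vx\|_p\le C\,b\,n^{1/p}K^{1-1/p},\qquad\text{where }K\triangleq s\sqrt{\ln3N}.$$

We can now define the mechanism. Apply Theorem 4 to $D_\lambda U$ with exponent $2$, and to $V$ with exponent $p$, obtaining matrices $F_U$ and $F_V$. Release $Rx$, $F_Ux$ and $F_Vx$, with independent $\mathcal N(0,s^2)$ noise on each coordinate. Compute $\hat x_U$ and $\hat x_V$ from the last two releases, and output

$$\mathcal M(x)\triangleq L(Rx+sg)+U\hat x_U+V\hat x_V. \tag{4}$$

## 4 Examples

**Equal coefficients can lose a polynomial factor.** Let the columns of $W$ be all the vectors $(\pm a_1,\dots,\pm a_m)$, with $a_i>0$. For a factorization with row norms $r_i$, every column satisfies $w_j^\top(LL^\top)^{-1}w_j\le1$. Averaging over the signs, and using $((LL^\top)^{-1})_{ii}\ge r_i^{-2}$, gives $\sum_ia_i^2/r_i^2\le1$. Conversely, $L=\operatorname{diag}(r)$ realizes any such $r$.

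It follows that $\Gamma_1(W)=(\sum_ia_i^{2/3})^{3/2}$, while an $\ell_2$-optimal factorization has $r_i^2=a_i\|a\|_1$. Take $a=(1,m^{-3/2},\dots,m^{-3/2})$. Then $\Gamma_1(W)\le2^{3/2}$, but the $\ell_2$-optimal factorization has $\|r\|_1\ge m^{1/4}$.

**$\Gamma_p$ is not a norm.** In the same example with $a=(1,\dots,1)$, we have $\Gamma_p(W)=m^{1/2+1/p}$. Yet $W$ is a sum of $m$ one-row matrices, each with $\Gamma_p=1$.

**The part $V$ is needed.** Let $p=1$, $W=I_N$ and $k\le N$, so that $h_k=k$. Suppose that Theorem 3 held with $V=0$. The diagonal entries would give $1\le r(L)_j+C\sqrt{k/\lambda_j}$ for each $j$. Summing over $j$ gives $N\le Ck+C\sqrt{3kN}$, which fails when $N$ is much larger than $k$.

## 5 Conclusions

We characterized the $\ell_p$ error of private linear queries for $1\le p<2$ through the quantity $h_k$. The upper bound learns conic coefficients for the queries by minimizing an error bound, and exploits their stability. Under zCDP, the characterization is tight up to a constant once $\varepsilon n\ge\min\{m,N\}$.

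Two limitations remain. For smaller datasets, our bounds differ by a factor of order $(\ln 3N)^{1/4}$. Also, as in [17, 18], the running time is polynomial in the size of the universe, and not in its logarithm.

## Supplementary Material

We prove the two propositions and Theorems 2 to 4, and then derive Theorem 1 from them.

### Proof to Proposition 1

Write $|v_i|^p=(\lambda_iv_i^2)^{p/2}\lambda_i^{-p/2}$, and apply Hölder's inequality with exponents $2/p$ and $2/(2-p)$. This gives the inequality.

If no $v_i$ is zero, the choice $\lambda_i=(\|v\|_p/|v_i|)^{2-p}$ has $B(\lambda)=1$ and gives equality. In general, apply this to the vector $(|v_i|+\eta)_i$ and let $\eta\to0$. ∎

### Proof to Proposition 2

By Proposition 1, $\|r(L)\|_p=\inf_{B(\lambda)\le1}\|D_\lambda L\|_F$. The map $L\mapsto D_\lambda L$ is a bijection between factorizations of $W$ and factorizations of $D_\lambda W$. Exchanging the two infima gives the first claim.

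For fixed $d$, the feasible block matrices are exactly the Gram matrices of the rows of $L'$ and the columns of $R$, over all factorizations $\operatorname{diag}(d)W=L'R$. For such a matrix, $\operatorname{tr}X=\|L'\|_F^2$. The block matrix is linear in $(X,Y,d)$, and $d_i^{-2q}$ is convex, so the program is convex. ∎

### Proof to Theorem 2

We use random datasets of the kind that appear in reconstruction arguments [5, 16]. We first show that the law of the error overlaps its own translate by each column. We then turn this overlap into a factorization.

**Overlap.** On neighboring datasets, the outputs of $\mathcal M$ are within total variation distance $3\varepsilon/4$. Under zCDP, their Kullback–Leibler divergence is at most $\varepsilon^2/2$, so Pinsker's inequality gives distance at most $\varepsilon/2$. Under DP, suppose that the probabilities of an event differ by $\Delta\ge0$. Adding the privacy inequality for the event to the reverse one for its complement gives $1+\Delta\le e^\varepsilon(1-\Delta)+2\delta$. Hence $\Delta\le\tanh(\varepsilon/2)+\delta\le3\varepsilon/4$.

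Let $t=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$. Let $z$ be uniform on $\{0,1\}^S$, extended by zeros, and put $x=tz$. Then $\|x\|_1\le n$. Let $P$ be the law of

$$Z\triangleq(\mathcal M(x)-Wx)/t,$$

and put $\sigma_i\triangleq\alpha_i/t$, so that $\mathbb E|Z_i|\le\sigma_i$.

Fix $j\in S$. Let $\nu_0$ and $\nu_1$ be the laws of $\mathcal M(x)/t-\sum_{l\ne j}z_lw_l$ given $z_j=0$ and given $z_j=1$. Changing $z_j$ takes $t$ neighboring steps, so these laws are within total variation distance $3/4$. Their minimum therefore has mass at least $1/4$. Normalize it to a probability measure $Q_j'$, and let $Q_j$ be the translate of $Q_j'$ by $-w_j$.

The law $P$ is the equal mixture of $\nu_0$ and the translate of $\nu_1$ by $-w_j$. Hence $Q_j\le8P$ and $Q_j'\le8P$. The densities $\pi_j$ and $\pi_j'$ of $Q_j$ and $Q'_j$ with respect to $P$ thus have squared $L_2(P)$ norm at most $8$.

**Factorization.** For a complex matrix $A$, let $\|A\|_\gamma$ be the least value of $\max_i\|a_i\|\max_j\|b_j\|$ over representations $A_{ij}=\langle a_i,b_j\rangle$ in a Hilbert space. This is the classical $\gamma_2$ norm; see, for example, [8]. For real matrices it equals $\Gamma_\infty$, as one sees by taking real parts of the inner products. Tensoring representations gives $\|A\circ A'\|_\gamma\le\|A\|_\gamma\|A'\|_\gamma$ for the entrywise product $\circ$. We use this to expand an entrywise power series, a device due to Krivine [7].

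Let $\gamma=\|\operatorname{diag}(\sigma)^{-1}W_S\|_\gamma$. We may assume that $\gamma>0$. Put $A_{ij}=W_{ij}/(\sigma_i\gamma)$ for $j\in S$, so that $\|A\|_\gamma=1$. With $\iota=\sqrt{-1}$, define

$$f_i(y)=e^{\iota y_i/(\sigma_i\gamma)}-1,\qquad E_{ij}=\int f_i\pi_j\,dP,\qquad E'_{ij}=\int f_i\pi'_j\,dP .$$

Since $|e^{\iota u}-1|^2\le2|u|$, we have $\int|f_i|^2dP\le2/\gamma$. Therefore $\|E\|_\gamma$ and $\|E'\|_\gamma$ are both at most $4/\sqrt\gamma$.

Because $Q_j'$ is the translate of $Q_j$ by $w_j$, we have $1+E'_{ij}=e^{\iota A_{ij}}(1+E_{ij})$. In terms of $X_{ij}\triangleq e^{\iota A_{ij}}-1$, this reads

$$X=E'-E-X\circ E .$$

The exponential series gives $\|X-\iota A\|_\gamma\le\sum_{l\ge2}1/l!=e-2$. Thus $3-e\le\|X\|_\gamma\le e-1$, and so

$$3-e\le\|X\|_\gamma\le\frac{4(e+1)}{\sqrt\gamma}.$$

It follows that $\gamma<3000$. Multiplying a factorization of $\operatorname{diag}(\sigma)^{-1}W_S$ by $\operatorname{diag}(\sigma)$ gives a factorization of $W_S$ with $r(L)_i\le3000\,\sigma_i\le6000\,\varepsilon\alpha_i$. ∎

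### Proof to Theorem 3

The trace norm is a standard lower bound for the cost of a factorization [12, 17], and the minimizers of (3) play a role similar to Lewis weights [9]. We first show what a small increase of the trace norm says about a new column.

**Lemma 1.** *Let $X$ be a matrix and $a$ a vector with $\|[X\ a]\|_{\rm tr}-\|X\|_{\rm tr}\le\beta$, where $\beta>0$. Then there is a vector $y$ such that*

$$\|y\|_2^2\le2,\qquad y^\top(X^\top X)^{1/2}y\le10\beta,\qquad\|a-Xy\|_2^2\le50\beta^2 .$$

*Proof.* Let $\omega(t)=a^\top(XX^\top+t^2I)^{-1}a$, which is nonincreasing in $t>0$. The identity $\int_0^\infty\ln(1+u^2/t^2)\,dt=\pi u$ for $u\ge0$, together with the matrix determinant lemma, gives

$$\int_0^\infty\ln(1+\omega(t))\,dt=\pi\big(\|[X\ a]\|_{\rm tr}-\|X\|_{\rm tr}\big)\le\pi\beta .$$

Put $\theta=5\beta$. Then $\ln(1+\omega(\theta))\le\pi/5<\ln2$. For $t\ge\theta$ we therefore have $\omega(t)\le1$, and hence $\omega(t)\le\ln(1+\omega(t))/\ln2$. This gives $\int_\theta^\infty\omega(t)\,dt\le\pi\beta/\ln2\le\theta$.

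Let $\xi_l$ be the singular values of $X$, padded with zeros. Let $a_l$ be the coordinates of $a$ in a corresponding full basis of left singular vectors. Since

$$\int_\theta^\infty\frac{dt}{\xi^2+t^2}\ge\int_\theta^\infty\frac{dt}{(\xi+t)^2}=\frac1{\xi+\theta},$$

we obtain $\sum_la_l^2/(\xi_l+\theta)\le\theta$.

Let $y$ have coordinate $a_l/\xi_l$ on the $l$-th right singular vector when $\xi_l>\theta$, and coordinate zero otherwise. Then

$$y^\top(X^\top X)^{1/2}y=\sum_{\xi_l>\theta}\frac{a_l^2}{\xi_l}\le2\theta,\qquad\|y\|_2^2=\sum_{\xi_l>\theta}\frac{a_l^2}{\xi_l^2}\le2,\qquad\|a-Xy\|_2^2=\sum_{\xi_l\le\theta}a_l^2\le2\theta^2 .\ ∎$$

We will repeatedly use that $\|D_\lambda W_S\|_{\rm tr}$ is a convex and coordinatewise nondecreasing function of $\sqrt\lambda$. It also does not decrease when a column is appended.

**Step 1: the procedure stops with $H\le2h_k$.** Let $|S|\le k$, and let $W_S=LR$ be a factorization. Then

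$$\|D_\lambda W_S\|_{\rm tr}\le\|D_\lambda L\|_F\|R\|_F\le\sqrt k\,\|D_\lambda L\|_F .$$

By Proposition 2, $\inf\Phi_S\le h_k/H+1$.

Each appended column raises $\varphi$ by more than $3/k$, and $\varphi\ge0$. So the list never grows beyond length $k$. If $\varphi(S)>3$, then $\inf\Phi_S>2$, and hence $H<h_k$. Thus $H$ is doubled only when $H<h_k$.

The initial value of $H$ is $h_1\le h_k$. Taking $L=W_S$ and $R=I$ shows that $h_k\le k^{1/p}h_1$. The procedure therefore stops after $O(\ln2k)$ doublings, with $H\le2h_k$ and $\varphi(S)\le3$.

Each approximate minimization takes polynomial time. Indeed, $\Phi_S$ is convex in the variables $\ln b_i$, where $b_i=\lambda_i^{-q}$. Since $H\ge h_1$, its value at $\lambda=(1,\dots,1)$ is at most $m+\sqrt k$, so we may impose $b_i\le m+\sqrt k$. Raising every $b_i$ to at least $1/(2km)$ increases $\Phi_S$ by at most $1/(2k)$. On the resulting box, the diameter and the Lipschitz constant are polynomial in $m$ and $k$, uniformly in $q\ge1$. The projected subgradient method then reaches accuracy $1/(2k)$ in polynomially many steps.

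**Step 2: stability of the coefficients.** Fix the final $S$ and $H$, and put

$$\lambda=\lambda^S,\qquad\Psi=\inf\Phi_S,\qquad\tau=H/\sqrt k .$$

Since $\varphi(S)\le3$, we have $B(\lambda)\le3$ and $\|D_\lambda W_S\|_{\rm tr}\le3H\sqrt k$.

Fix any column $j$, and put $\lambda'=\lambda^{S+j}$. The stopping rule gives

$$\Psi\le\Phi_S(\lambda')\le\Phi_{S+j}(\lambda')\le\Phi_S(\lambda)+\frac3k\le\Psi+\frac4k. \tag{5}$$

Write $b_i=\lambda_i^{-q}$ and $b_i'=(\lambda_i')^{-q}$, and let $\lambda''_i=\sqrt{\lambda_i\lambda_i'}$. Entrywise, $D_{\lambda''}\le(D_\lambda+D_{\lambda'})/2$. So the trace norm term of (3) at $\lambda''$ is at most the average of its values at $\lambda$ and $\lambda'$. Consequently,

$$\sum_i\Big(\sqrt{b_i}-\sqrt{b_i'}\Big)^2\le\Phi_S(\lambda)+\Phi_S(\lambda')-2\Phi_S(\lambda'')\le\frac5k .$$

Let $J=\{i:b_i'>4b_i\}$. For $i\in J$, the summand above is at least $b_i'/4$. Using also $q\ge1$, we get

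$$\sum_{i\in J}b_i'\le\frac{20}k,\qquad\text{and}\qquad\lambda_i\le4\lambda_i'\quad\text{for }i\notin J. \tag{6}$$

**Step 3: splitting a column.** By (5), Lemma 1 applies to $X=D_{\lambda'}W_S$ and $a=D_{\lambda'}w_j$, with $\beta=4\tau$. Let $y_j$ be the resulting vector, and put $G'=W_S^\top D_{\lambda'}^2W_S$. Then

$$\|y_j\|_2^2\le2,\qquad y_j^\top(G')^{1/2}y_j\le40\tau,\qquad\|D_{\lambda'}(w_j-W_Sy_j)\|_2\le29\tau. \tag{7}$$

If $S$ is empty, we read $W_Sy_j$ as zero, and take $L=0$ and $R=0$ below.

Write $w_j-W_Sy_j=u_j+v_j$, where $v_j$ is supported on $J$ and $u_j$ is supported outside $J$. By (6) and (7), $\|D_\lambda u_j\|_2\le58\tau$. Proposition 1, applied on the coordinates in $J$ with coefficients $\lambda'$, gives

$$\|v_j\|_p\le\Big(\frac{20}k\Big)^{1/(2q)}29\tau\le\frac{130H}{k^{1/p}} .$$

As $H\le2h_k$, these are the required bounds on $U$ and $V$.

**Step 4: a common factorization.** The matrix $G'$ depends on $j$. We replace it by $G\triangleq W_S^\top D_\lambda^2W_S$, which does not.

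Let $\tilde\lambda$ equal $\lambda'$ on $J$ and $\lambda$ outside $J$, and put $\tilde G=W_S^\top D_{\tilde\lambda}^2W_S$. Coordinatewise, $\tilde\lambda\le\lambda$ and $\tilde\lambda\le4\lambda'$. The matrix square root is operator monotone [1, Chapter V], so

$$\tilde G^{1/2}\preceq G^{1/2}\qquad\text{and}\qquad\tilde G^{1/2}\preceq2(G')^{1/2}.$$

We also have $\Phi_S(\lambda)\le\Phi_S(\tilde\lambda)+1/k$, while $B(\tilde\lambda)-B(\lambda)\le20/k$ by (6). Therefore $\operatorname{tr}(G^{1/2}-\tilde G^{1/2})\le21\tau$. A positive semidefinite matrix is dominated by its trace times the identity. Hence

$$G^{1/2}\preceq2(G')^{1/2}+21\tau I .$$

Put $M=G^{1/2}+\tau I$. By (7), $y_j^\top My_j\le80\tau+44\tau=124\tau$ for every $j$. Define

$$L=\sqrt{124\tau}\;W_SM^{-1/2},\qquad R=\frac1{\sqrt{124\tau}}\,M^{1/2}[y_1\ \cdots\ y_N].$$

The columns of $R$ have norm at most $1$, and $W=LR+U+V$. Finally,

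$$\|D_\lambda L\|_F^2=124\tau\operatorname{tr}(GM^{-1})\le124\tau\operatorname{tr}G^{1/2}\le372H^2 .$$

Proposition 1 and $B(\lambda)\le3$ give $\|r(L)\|_p\le\sqrt3\,\|D_\lambda L\|_F\le34H\le68h_k$. ∎

### Proof to Theorem 4

By scaling, assume that $b=1$. Schoenberg's theorem [20] states that, for $0<p\le2$, there is a map $\psi$ from $\mathbb R$ to a real Hilbert space such that

$$\psi(0)=0\qquad\text{and}\qquad\|\psi(t)-\psi(t')\|^2=|t-t'|^p .$$

Map column $j$ to the vector $(\psi(V_{ij}))_{i=1}^m$ in the direct sum of $m$ copies of this space. These vectors have Gram matrix

$$\tfrac12\big(\|v_j\|_p^p+\|v_l\|_p^p-\|v_j-v_l\|_p^p\big)_{j,l}.$$

Let $F$ be its positive semidefinite square root. The columns $F_j$ satisfy $\|F_j\|_2^2=\|v_j\|_p^p\le1$.

Put $z=\hat x-x$, so that $\|z\|_1\le2n$. Since $x$ is feasible in the definition of $\hat x$,

$$\|Fz\|_2^2\le2s\langle g,Fz\rangle\le4sn\max_j|\langle g,F_j\rangle| .$$

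Hence $\mathbb E\|Fz\|_2^2\le4sn\sqrt{2\ln2N}\le6nK$.

It remains to pass from $Fz$ to $Vz$. For each query $i$, define

$$e_i=\sum_jz_jV_{ij},\qquad f_i=\sum_jz_j\psi(V_{ij}),\qquad\mu_i=\sum_j|z_j|\,|V_{ij}|^p .$$

Then $\sum_i\|f_i\|^2=\|Fz\|_2^2$ and $\sum_i\mu_i\le2n$.

For $\theta>0$ and real $t$, we have

$$0\le|\theta+t|^p-\theta^p-p\theta^{p-1}t\le2|t|^p .$$

The lower bound is convexity. The upper bound holds because the derivative of $|\cdot|^p$ changes by at most $2p\,u^{p-1}$ over an interval of length $u$. Applying both bounds to $t$ and to $-t$ shows that

$$\langle\psi(t),\psi(\theta)-\psi(-\theta)\rangle=\tfrac12\big(|\theta+t|^p-|\theta-t|^p\big)$$

differs from $p\theta^{p-1}t$ by at most $|t|^p$.

Take $t=V_{ij}$, multiply by $z_j$, and sum over $j$. Since $\|\psi(\theta)-\psi(-\theta)\|\le2\theta^{p/2}$ and $p\ge1$, we obtain

$$\theta^{p-1}|e_i|\le2\theta^{p/2}\|f_i\|+\mu_i .$$

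If $e_i\ne0$, choose $\theta=|e_i|/K$. Then

$$K^{1-p}|e_i|^p\le2K^{-p/2}|e_i|^{p/2}\|f_i\|+\mu_i\le\tfrac12K^{1-p}|e_i|^p+\frac{2\|f_i\|^2}K+\mu_i .$$

Thus $|e_i|^p\le K^{p-1}(4\|f_i\|^2/K+2\mu_i)$, which also holds when $e_i=0$. Summing over $i$ gives $\mathbb E\|Vz\|_p^p\le28\,nK^{p-1}$. Jensen's inequality finishes the proof. ∎

### Proof to Theorem 1

**Part (a).** We may assume that the error is finite. Fix a set $S$ with $|S|\le k$. Let $\bar\alpha_i=\mathbb E|\mathcal M(x)_i-(Wx)_i|$ under the distribution of Theorem 2. By Jensen's inequality, $\|\bar\alpha\|_p\le\operatorname{err}_p(\mathcal M)$.

Apply Theorem 2 with $\alpha_i=\bar\alpha_i+\eta$, and let $\eta\to0$. This gives $\Gamma_p(W_S)\le C\varepsilon\operatorname{err}_p(\mathcal M)$. Maximizing over $S$ proves (a).

**Part (b).** We use two facts from [2]. Adding $\mathcal N(0,s^2I)$ noise to a function of Euclidean sensitivity $\Delta$ is $\Delta^2/(2s^2)$-zCDP. Also, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

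The map $x\mapsto(Rx,F_Ux,F_Vx)$ has sensitivity at most $\sqrt3$, and (4) is a post-processing of its noisy release. So $s=\sqrt3/\varepsilon$ gives $\frac{\varepsilon^2}2$-zCDP, and $s=4\sqrt{\ln(1/\delta)}/\varepsilon$ gives $(\varepsilon,\delta)$-DP.

For $p\le2$, Jensen's inequality gives

$$\mathbb E\|Lg\|_p\le\|r(L)\|_p. \tag{8}$$

By Proposition 1, $\|U(\hat x_U-x)\|_p\le\sqrt3\,\|D_\lambda U(\hat x_U-x)\|_2$. Theorems 3 and 4 now yield

$$\operatorname{err}_p(\mathcal M)\le Ch_k\left[s+K\Big(\frac n{kK}\Big)^{1/2}+K\Big(\frac n{kK}\Big)^{1/p}\right].$$

We have $n/k\le2/\varepsilon$ and $K\ge1/\varepsilon$. Hence $n/(kK)\le2$, and the third term in the bracket is at most $\sqrt2$ times the second. Therefore

$$\operatorname{err}_p(\mathcal M)\le Ch_k\left[s+\sqrt{s/\varepsilon}\;(\ln3N)^{1/4}\right].$$

Substituting the two values of $s$ proves (b).

**Part (c).** The upper bounds follow from (8) for the factorization mechanism, with $s=1/\varepsilon$ under zCDP and $s=4\sqrt{\ln(1/\delta)}/\varepsilon$ under DP. By (a), it remains to show that $\Gamma_p(W)\le Ch_k$ when $k\ge\min\{m,N\}$. If $k\ge N$, then $h_k=\Gamma_p(W)$.

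If $k\ge m$, take the decomposition of Theorem 3. Proposition 1 gives $\|r(D_\lambda^{-1})\|_p\le\sqrt{3m}$. Factor $U=D_\lambda^{-1}(D_\lambda U)$ and $V=I\cdot V$, and rescale each pair of factors. Using $\|v_j\|_2\le\|v_j\|_p$, we get

$$\Gamma_p(U)\le Ch_k(m/k)^{1/2}\le Ch_k,\qquad\Gamma_p(V)\le Ch_k(m/k)^{1/p}\le Ch_k .$$

Placing the three left factors side by side and stacking the three right factors shows that

$$\Gamma_p(W)\le\sqrt3\,\big(\|r(L)\|_p+\Gamma_p(U)+\Gamma_p(V)\big)\le Ch_k .\ ∎$$
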